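# Stable Canonical Labeling of Graphs with Applications to Graph Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A canonical labeling gives isomorphic graphs the same adjacency matrix, but promises nothing for graphs that are only nearly isomorphic. We construct a randomized canonical labeling of all $n$-node graphs under which any two graphs at edit distance $k$ receive matrices that differ in $O(n\sqrt{k}\log^2 n)$ entries in expectation. One labeling serves every $k$. The bound is optimal up to the logarithmic factor: for large $n$ and each $1\le k\le n^2$, every randomized canonical labeling pays $\Omega(n\sqrt k)$ on some pair at distance at most $k$.

The exact labeling takes exponential time. Allowing an additive error $O(\epsilon n^2)$, with $1/n\le\epsilon\le1$, reduces the time to $S=\exp(O(\epsilon^{-1}\log^2 n))$. The construction also gives an index of size $\mathrm{poly}(N)\,S$ for $N$ graphs, with query time $\mathrm{poly}(n,\log N)$. With constant probability, it returns a graph and a node alignment of cost $O(\mathrm{OPT}\log^2 n+\epsilon n^2)$, where OPT is the true edit distance to the nearest graph. For fixed $\epsilon$, the overhead $S$ is quasi-polynomial and the guarantee is informative for dense graphs.

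## 1 Introduction

Canonical labeling is the classical way to look up a graph in a database: relabel each graph on its own, then compare adjacency matrices. Babai (2019) showed that such a labeling can be computed in quasi-polynomial time. Retrieval, however, asks for similar graphs, and a single edit may change a canonical matrix completely.

Nair et al. (2026) approach retrieval through another canonical form, the sorted vector. They replace graph edit distance (GED) by a transportation distance between node embeddings, sort each embedding coordinate, and hash the result. Sorting suits indexing because each object is ordered without seeing the other. Their analysis concerns this surrogate, and they list its distance from the underlying quadratic assignment problem as a limitation. This raises the question we answer: *can the graph itself be sorted, so that similar graphs end up aligned?*

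**Our contributions** We determine how stable a canonical labeling can be, up to a factor $O(\log^2 n)$. We know of no earlier nontrivial stability guarantee for canonical labelings of arbitrary graphs under adversarial edits.

—*A square-root law for canonical labeling:* Using a shared random seed, every graph can be labeled so that $k$ edits change $O(n\sqrt k\log^2n)$ matrix entries in expectation (Theorem 5). In normalized terms, changing a fraction $\delta$ of the node pairs changes a fraction $O(\sqrt\delta\log^2n)$ of the canonical matrix. The lower bound $\Omega(n\sqrt k)$ holds at every scale, even with unlimited computation (Theorem 6). The exact labeling takes exponential time, and a version with fixed normalized additive error takes quasi-polynomial time.

—*Applications to graph retrieval:* We obtain a locality-sensitive hash (LSH) for GED itself. By storing many labelings of each graph, we also get past the square-root law: an index of quasi-polynomial size per polynomial in $N$ answers queries in time $\mathrm{poly}(n,\log N)$, with approximation factor $O(\log^2 n)$ and additive error $O(\epsilon n^2)$ for any fixed $\epsilon$ (Theorem 9).

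Appendix B discusses earlier work and the ideas we take from it.

## 2 Preliminaries

**Notation** Graphs are simple and have node set $[n]$, with $n\ge2$. We write $\mathrm{Ham}(G,G')$ for the number of node pairs that are an edge in exactly one of the two graphs. Its minimum over relabelings of $G$ is $\mathrm{GED}(G,G')$.

It costs nothing to treat *arrays* $A:[n]^r\times[D]\to\{0,1\}$, of fixed order $r\ge2$ with $D$ binary features. For arrays with values in $[0,1]$, $\|A-B\|$ is the mean absolute difference of their entries. An *ordering* $\sigma$ puts node $\sigma(i)$ in position $i$. We set

$$A^\sigma(i_1,\dots,i_r;d)=A(\sigma(i_1),\dots,\sigma(i_r);d),\qquad \delta(A,B)=\min_\sigma\|A^\sigma-B\|.$$

Graphs have $r=2$ and $D=1$, so that $\mathrm{Ham}=n^2\|A-B\|/2$ and $\mathrm{GED}=n^2\delta/2$. Throughout,

$$\Lambda=\ln(rDn^r),\qquad \eta_\ell=2r\Lambda\,2^{-\ell}.$$

Hidden constants depend only on $r$, unless stated otherwise. Running times assume unit-cost arithmetic and random access to the seed.

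**Definition 1** (Randomized canonical labeling). *This is a map $\mathrm{can}$, depending on a random seed, such that for every seed, $\mathrm{can}(A)$ is a relabeling of $A$ and $\mathrm{can}(A^\sigma)=\mathrm{can}(A)$ for all $\sigma$.*

Such a map never underestimates distance: $\|\mathrm{can}(A)-\mathrm{can}(B)\|\ge\delta(A,B)$.

**Probes and profiles** A *probe* is a triple $z=(j,u,d)$ in $Z=[r]\times[n]^{r-1}\times[D]$. Node $v$ answers it with the bit $x_v(z)$, which is feature $d$ of the tuple obtained by inserting $v$ into $u$ at place $j$. In a graph, a probe asks whether $v$ is adjacent to $u$. We call $x_v\in\{0,1\}^Z$ the *profile* of $v$, and write $|x-y|$ for the fraction of probes on which two profiles differ.

If $A$ and $B$ have profiles $x_v$ and $y_v$, and $\sigma,\tau$ are orderings, then

$$\frac1n\sum_v|x_v-y_v|=\|A-B\|,\qquad \|A^\sigma-A^\tau\|\le\frac rn\sum_i|x_{\sigma(i)}-x_{\tau(i)}|.\tag{1}$$

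The equality holds because a uniform node and a uniform probe specify a uniform entry. For the inequality, replace $\sigma$ by $\tau$ in one of the $r$ places at a time. The other places remain uniformly distributed, so step $j$ costs the average disagreement of $x_{\sigma(i)}$ and $x_{\tau(i)}$ on probes with place $j$.

**Overview of our analysis** **(1)** Each sequence of probes gives a way to sort the nodes, so an array determines a list of sorted versions of itself. **(2)** This list is Lipschitz in the array, and is short at coarse resolution. **(3)** Correlated sampling picks one member of the list. **(4)** Graphs built from linear codes show that the resulting bound is nearly optimal.

## 3 Stability of Canonical Labelings

### 3.1 Setting

The construction has a depth $J\ge0$ and four components. All random variables in the seed are independent.

**(1) Signatures** For $0\le\ell\le J$, the seed contains a length $t_\ell$, uniform in $\{2^\ell,\dots,2^{\ell+1}-1\}$. Put $t_{-1}=0$. Given a probe sequence $\mathbf z\in Z^{t_J}$, the level-$\ell$ *signature* of a node is the string of its first $t_\ell$ answers. Nodes with the same signature form a level-$\ell$ *cell*. The cells form a tree with root $[n]$ at level $-1$.

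**(2) Merging** The seed contains a priority $U(i,s,a)$, uniform in $[0,1]$, for all $i,a\in[n]$ and every possible signature $s$. First list the nodes of each level-$J$ cell in any order. We call this choice the *tie-break*.

Then work up the tree, merging the lists of the children of each cell. The $a$-th node of the child with signature $s$ holds the *token* $(s,a)$. For $i=1,2,\dots$ in turn, position $i$ of the parent's list takes the unused token with the smallest $U(i,s,a)$. The list at the root is called a *$\mathbf z$-ordering*.

**(3) Templates** The *template* $T(A,\mathbf z)$ is the average of $A^\sigma$ over all $\mathbf z$-orderings $\sigma$, that is, over all tie-breaks. Relabeling $A$ only permutes the probes. Hence, for a fixed seed, the multiset $\{T(A,\mathbf z)\}_{\mathbf z}$ depends only on the isomorphism class of $A$.

**(4) Selection** The seed contains $4^J$ *tests*. Each consists of a uniform entry $e$ and a uniform $\theta\in[0,1]$, and asks whether $T(e)>\theta$. Two templates $T,T'$ thus disagree on a test with probability $\|T-T'\|$. The seed also contains a standard exponential variable $E_b$ for each binary string $b$.

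Start with all probe sequences. In round $g=0,\dots,J$, group the remaining sequences by the string $b$ of answers that their templates give to the first $4^g$ tests. Keep the group that minimizes $E_b/(\text{group size})$. Finally, sort the survivors lexicographically by template, and take the one at a uniform quantile given by the seed.

Call the chosen sequence $\mathbf z_A$, and put $T(A)=T(A,\mathbf z_A)$. For every seed, $T(A)$ is invariant under relabeling.

### 3.2 Why stability holds: a high level explanation

Suppose each graph has a list of $m$ candidate matrices, and similar graphs have similar lists. Choosing from these lists consistently, without communication, amplifies distances by about $\log m$. The list of all $n!$ relabelings therefore suggests a bound of $kn\log n$, which is useless once $k$ reaches $n$.

Much shorter lists suffice at coarse resolution. After $t$ random probes, nodes with the same answers have profiles within about $\Lambda/t$, so their relative order hardly matters. Only the probes remain to be chosen, and this takes about $t\Lambda$ bits. Merging amplifies distances by $O(\Lambda^2)$. The total error is then about

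$$t\Lambda\cdot\Lambda^2\delta+\Lambda/t,$$

which is of order $\Lambda^2\sqrt\delta$ for the best $t$. Both merging and selection are nested, so one labeling attains this bound for every $\delta$.

### 3.3 Formal characterization of stability

All results in this section are proven in Appendix C.

**Stability of the list** For a typical probe sequence, a small edit has a small effect.

**Lemma 2.** *For all arrays $A,B$, and a uniform $\mathbf z$,*
$$\mathbb E\,\|T(A,\mathbf z)-T(B,\mathbf z)\|=O(\Lambda^2)\,\|A-B\|.$$

**Size of the list** Let $T_\ell(A,\mathbf z)$ be the template obtained at depth $\ell\le J$, with the same lengths and priorities and the first $t_\ell$ probes. For a fixed seed, it takes at most $|Z|^{t_\ell}\le\exp(2\Lambda2^\ell)$ values.

**Lemma 3.** *For every array $A$ and every seed, all but a fraction $e^{-\Lambda}$ of the sequences $\mathbf z$ are* good*, in the following sense:*

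1. *Every $\mathbf z$-ordering $\sigma$ satisfies $\|A^\sigma-T(A,\mathbf z)\|\le\eta_J$.*
2. *For every $0\le\ell\le J$, we have $\|T(A,\mathbf z)-T_\ell(A,\mathbf z)\|\le\eta_\ell$.*

**Stability of the selection** These two lemmas control the chosen template.

**Lemma 4.** *For all arrays $A,B$,*
$$\mathbb E\,\|T(A)-T(B)\|=O\big(\eta_J+e^{-\Lambda}+\Lambda^2\sqrt{\delta(A,B)}\big).$$

**Key results on stability** Rounding the template to a relabeling gives the upper bound.

**Theorem 5** (Stable canonical labeling).

1. *There is a randomized canonical labeling such that, for all arrays $A,B$,*
$$\mathbb E\,\|\mathrm{can}(A)-\mathrm{can}(B)\|=O\big(\Lambda^2\sqrt{\delta(A,B)}\big).$$
*For graphs it takes time $\exp(O(n\log^2n))$, and the bound reads*
$$\mathbb E\,\mathrm{Ham}(\mathrm{can}(G),\mathrm{can}(G'))=O\big(n\sqrt{\mathrm{GED}(G,G')}\,\log^2n\big).$$
2. *Let $(Dn^r)^{-1/2}\le\epsilon\le1$. From $A$ and the seed, an ordering $\sigma_A$ can be computed in time $\exp(O(\Lambda^2/\epsilon))$, such that for all $A,B$,*
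$$\mathbb E\,\|A^{\sigma_A}-B^{\sigma_B}\|=O\big(\epsilon+\Lambda^2\sqrt{\delta(A,B)}\big).$$

In part 2, isomorphic inputs receive close, but not necessarily equal, outputs. The square root cannot be avoided at any scale.

**Theorem 6** (Lower bound). *There are constants $c>0$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $1\le k\le n^2$, and every randomized canonical labeling of $n$-node graphs, some graphs $G,G'$ satisfy*
$$\mathrm{GED}(G,G')\le k\quad\text{and}\quad\mathbb E\,\mathrm{Ham}(\mathrm{can}(G),\mathrm{can}(G'))\ge c\,n\sqrt k.$$

**Scope of the result** Theorem 5 makes no genericity assumption, so it applies to regular and highly symmetric graphs. Arrays include directed graphs, binary attributes, and hypergraphs of fixed rank. They also include edge weights in $\{0,1/D,\dots,1\}$ under the $L_1$ cost, by writing each weight in unary.

## 4 Applications to Graph Retrieval

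We are given $N$ corpus graphs $G_c$ and a query $G_q$, all on $n$ nodes. Let $\mathrm{OPT}=\min_c\mathrm{GED}(G_q,G_c)$. Fix $1/n\le\epsilon\le1$, and take the least $J$ with $\eta_J\le\epsilon$. The number of probe sequences is then at most $S=\exp(O(\epsilon^{-1}\log^2n))$.

### 4.1 Transportation and hashing for the true edit distance

The templates form a multi-vector representation whose transportation distance tracks GED. Let $W(A,B)$ be the least average of $\|T-T'\|$ over perfect matchings between the template multisets of $A$ and $B$.

**Proposition 7.** *For adjacency matrices $A,B$, we have $W(A,B)\ge\delta(A,B)-4\epsilon$ for every seed, and $\mathbb E\,W(A,B)=O(\log^2n)\,\delta(A,B)$.*

Theorem 5 replaces this multiset by a single matrix. Sampling one of its entries immediately gives an LSH.

**Corollary 8.** *Let $h(A)$ be a uniformly chosen entry of $\mathrm{can}(A)$, using the same seed and entry for all graphs. Then*
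$$\delta(A,B)\le\Pr[h(A)\ne h(B)]=O\big(\sqrt{\delta(A,B)}\,\log^2n\big).$$
*Using $A^{\sigma_A}$ instead, $h$ takes time $S$, and the upper bound increases by $O(\epsilon)$.*

### 4.2 An index with a polylogarithmic approximation factor

The square root comes from committing to one matrix per graph. An index can keep the whole list.

**Algorithm 1** (Indexing). Draw the lengths and priorities. For every corpus graph and every $\mathbf z$, compute a $\mathbf z$-ordering $\sigma$. Store $A_c^\sigma$, together with $c$ and $\sigma$, in a nearest neighbor structure for Hamming distance.

**Algorithm 2** (Query). Draw one uniform $\mathbf z$ and compute a $\mathbf z$-ordering $\tau$ of the query. Retrieve an approximate nearest neighbor $A_c^\sigma$ of $A_q^\tau$. Return $G_c$ and the alignment $\tau(i)\mapsto\sigma(i)$.

**Theorem 9** (Retrieval). *For each query chosen independently of the index, with probability at least $0.8$, one can return a corpus graph and an alignment with*
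$$O(\mathrm{OPT}\log^2n+\epsilon n^2)$$
*mismatched node pairs. Either of the following resource bounds suffices:*

1. *Space and indexing time $\mathrm{poly}(N)\,S$, with query time $\mathrm{poly}(n,\log N)$.*
2. *For any fixed $0<\rho<1$, space and indexing time $N^{1+\rho}\mathrm{poly}(n,\log N)+S$, with query time $N^\rho S\,\mathrm{poly}(\log N)$. Here the constants also depend on $\rho$.*

**Asymmetric costs** Suppose edge insertions and deletions have costs in $[1,\kappa]$. Every alignment then costs between $1$ and $\kappa$ times its number of mismatches. Theorem 9 therefore holds with an extra factor $\kappa$.

## 5 Conclusions

Graphs can be ordered one at a time so that similar graphs become approximately aligned. The optimal worst-case expected error after $k$ edits is $n\sqrt k$, up to a factor $O(\log^2n)$. Keeping many orderings instead of one gives retrieval guarantees for the true edit distance. It remains open to close the logarithmic gap, and to decide whether the exponential dependence on $1/\epsilon$ is necessary.

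# Appendix

## A Limitations

**(1)** For graphs of average degree $d$, Theorem 5 improves on the trivial bound only when $k\ll d^2/\log^4n$. The hard graphs in Theorem 6 have degree $O(\sqrt k)$, so a restriction of this kind is unavoidable. **(2)** The overhead $S$ is quasi-polynomial only when $1/\epsilon$ is at most polylogarithmic. We report no experiments. **(3)** Theorem 9 does not cover subgraph matching, where one of the two edit costs is zero.

## B Related Work

**Canonical labeling** Ordering nodes by their adjacency to a few anchors goes back to Babai et al. (1980), and Babai (1980) enumerates the anchors. Dai et al. (2019) analyze anchor-based labeling on correlated random graphs. Dym et al. (2024) rule out continuous deterministic canonicalization of point clouds in dimension at least two, and construct continuous weighted frames.

**Approximate isomorphism** Arora et al. (2002) approximate the edit distance of a given pair within $\epsilon n^2$, in time $n^{O(\epsilon^{-2}\log n)}$. Fischer and Matsliah (2008) use distributions of anchor signatures in property testing. Chakraborty et al. (2021) relate tolerant isomorphism testing to transportation distance. Dahan et al. (2026) show that $O(\epsilon^{-1}\log n)$-dimensional Weisfeiler–Leman separates graphs at distance $\epsilon n^2$. These are the closest results to ours, and Lemma 3 is the sampling idea they share. They compare two graphs or test isomorphism, whereas our labeling is fixed before the other graph is known.

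**Hashing for transportation distance** Our selection is correlated sampling down a tree, in the manner of Kleinberg and Tardos (2002), Charikar (2002), and Li and Anantharam (2019). Random trees for high-dimensional transport were developed by Andoni et al. (2008), Chen et al. (2022), and Jayaram et al. (2024). From Chen et al. we take the idea of charging average distances within a cell to the decrease in its size. A single merge is the random-priority assignment analyzed by Berger et al. (2022).

**Lower bounds** Theorem 6 combines the Fourier argument of Khot and Naor (2006) with the gadgets of Cai et al. (1992). O'Donnell et al. (2014) made such gadgets robust to edits, and Dahan et al. (2026) blew them up to obtain Weisfeiler–Leman lower bounds.

## C Proofs and Other Technical Details

Let $X$ be a sum of independent indicators with mean $\mu$. We use the Chernoff bounds $\Pr[X\le\mu/2]\le e^{-\mu/8}$ and $\Pr[X\ge R]\le(e\mu/R)^R$. The second is at most $2^{-R}$ when $R\ge6\mu$.

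### C.1 Proof of Lemma 2

Signatures and merging are defined for any family $X=(x_v)_{v\in[n]}$ of vectors in $\{0,1\}^Z$. For this proof, generate the tie-break by the merging rule too, using node names as tokens and fresh independent priorities. This gives a uniform tie-break.

Run two families $X,Y$ with the same randomness, obtaining orderings $\sigma,\tau$. Put $\Delta(X,Y)=\sum_i|x_{\sigma(i)}-y_{\tau(i)}|$. We use the same position-by-position distance for any two lists of equal length. We will show that

$$\mathbb E\,\Delta(X,Y)\le(1+8\ln n+64\ln^2n)\sum_v|x_v-y_v|.\tag{2}$$

*Step 1: adding a token to one merge.* Compare a merge of $m-1$ tokens with the merge that has one additional token, held by $v$. Before each position $i\le m$, the larger run has exactly one more unused token than the smaller run. Call it the extra token.

Indeed, for $i<m$, the two runs take the same token unless the larger run takes the extra one. In that case, the token taken by the smaller run becomes the new extra token. This happens with probability $1/(m-i+1)$, so the expected number of such changes is at most $\ln m$.

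Let $v,w_1,\dots,w_p$ be the successive holders of the extra token. Append $v$ to the smaller list. Its distance from the larger list is the length of the closed tour through $x_v,x_{w_1},\dots,x_{w_p}$. This is at most $2\sum_j|x_{w_j}-x_v|$. By symmetry, all old tokens are equally likely to occur in the tour. The expected distance is therefore at most

$$4\ln n\cdot\frac1m\sum_w|x_w-x_v|,\tag{3}$$

where $w$ ranges over the $m$ holders. For $m=1$, the distance is zero.

*Step 2: adding a node to a cell.* Let $Q_\ell$ be the level-$\ell$ cell of $v$, and put

$$a_\ell^X=\frac1{|Q_\ell|}\sum_{w\in Q_\ell}|x_w-x_v|.$$

Let $I_\ell^X$ be the distance between the list of $Q_\ell$ and the list of $Q_\ell\setminus\{v\}$ with $v$ appended.

For $\ell<J$, replace the list of $Q_{\ell+1}$ by its appended version. This changes the list of $Q_\ell$ by exactly $I^X_{\ell+1}$. Now $v$ holds the one new token, and every other node holds the token it has in the run without $v$. These holders are independent of the priorities of the current merge, so (3) applies. For $\ell=J$, (3) applies directly to the tie-break. Averaging over priorities only, we obtain

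$$\mathbb E\,I_j^X\le4\ln n\sum_{\ell=j}^Ja_\ell^X.\tag{4}$$

*Step 3: cells shrink.* Fix a node set $V\ni v$ and an infinite sequence of independent uniform probes. Let $m_t$ count the nodes of $V$ that agree with $v$ on the first $t$ probes. Let $a(t)$ be their average profile distance from $v$, and put $\alpha_V(t)=\mathbb E\,a(t)$.

Given the first $t$ probes, the expectation of $(m_t-m_{t+1})/m_t$ is $a(t)$. Moreover,

$$\frac{m_t-m_{t+1}}{m_t}\le\sum_{m_{t+1}<i\le m_t}\frac1i.$$

Since $1\le m_t\le n$, summing over $t$ gives

$$\sum_{t\ge0}\alpha_V(t)\le\ln n.\tag{5}$$

*Step 4: changing one bit.* By the triangle inequality, it suffices to prove (2) when $X$ and $Y$ differ only in the answer of one node $v$ to one probe $z^*$. If $z^*$ does not occur in $\mathbf z$, then $\Delta(X,Y)=1/|Z|$.

Otherwise, let $j$ be the first level whose probes include $z^*$. The cell $Q_{j-1}$ has the same nodes and occupies the same final positions in both runs, and all other positions agree. The two lists for $Q_{j-1}\setminus\{v\}$ also agree. Hence

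$$\Delta(X,Y)\le I_{j-1}^X+I_{j-1}^Y+1/|Z|.$$

Extend $\mathbf z$ to an infinite sequence. Let $\mathcal E_{-1}$ be the event $z_1=z^*$. For $\ell\ge0$, let $\mathcal E_\ell$ be the event that $z^*$ is among the first $2^{\ell+2}$ probes. Every level $\ell\ge j-1$ satisfies $\mathcal E_\ell$, so (4) gives

$$\mathbb E\,\Delta(X,Y)\le\frac1{|Z|}+4\ln n\sum_{\ell=-1}^J\mathbb E\big[\mathbf 1_{\mathcal E_\ell}(a_\ell^X+a_\ell^Y)\big].\tag{6}$$

Let $V=\{w:x_w(z^*)=x_v(z^*)\}$ and $\ell\ge0$. Condition on $t_\ell$ and on $z_p=z^*$. The mean of $a^X_\ell$ is then $\alpha_{[n]}(t_\ell)$ if $p>t_\ell$, and $\alpha_V(t_\ell-1)$ otherwise. A union bound over $p$ yields

$$\mathbb E[\mathbf 1_{\mathcal E_\ell}a^X_\ell]\le\frac{2^{\ell+2}}{|Z|}\cdot2^{-\ell}\sum_{t=2^\ell}^{2^{\ell+1}-1}\big(\alpha_{[n]}(t)+\alpha_V(t-1)\big).$$

By (5), these terms sum to at most $8\ln n/|Z|$. Level $-1$ contributes at most $1/|Z|$. The same bounds hold for $Y$, and substituting them into (6) proves (2).

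*Step 5: from profiles to arrays.* Let $X,Y$ be the profiles of $A,B$. By (1),

$$\|A^\sigma-B^\tau\|\le\|A^\sigma-A^\tau\|+\|A-B\|\le\frac rn\Delta(X,Y)+(r+1)\|A-B\|.$$

By (1) and (2), the right side has expectation $O(\Lambda^2)\|A-B\|$. Averaging over tie-breaks inside the norm can only decrease the left side. ∎

### C.2 Proof of Lemma 3

Fix two nodes at profile distance $d>0$, and let $\ell$ be the first level with $d>2\Lambda2^{-\ell}$. If $\ell\le J$, they share a level-$\ell$ cell with probability at most $e^{-d2^\ell}\le e^{-2\Lambda}$. Once separated, they remain separated. There are at most $n^2\le e^\Lambda$ pairs. So, except with probability $e^{-\Lambda}$, every cell at every level $\ell$ has profile diameter at most $2\Lambda2^{-\ell}$.

The final positions occupied by a level-$\ell$ cell depend only on the seed and on the signatures and sizes of cells at levels up to $\ell$. Thus, if $\sigma$ is a depth-$J$ ordering and $\tau$ is a depth-$\ell$ ordering, then $\sigma(i)$ and $\tau(i)$ lie in the same level-$\ell$ cell for every $i$. By (1), $\|A^\sigma-A^\tau\|\le\eta_\ell$.

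Averaging over $\tau$ with $\ell=J$ proves the first claim. Averaging over both orderings proves the second. ∎

### C.3 Proof of Lemma 4

Since $T(B)$ is invariant, we may relabel $B$ so that $\|A-B\|=\delta(A,B)=:\delta$. By Lemma 2,

$$w:=\mathbb E\,\|T(A,\mathbf z)-T(B,\mathbf z)\|=O(\Lambda^2\delta).$$

We use the standard exponential race coupling (Angel and Spinka, 2019; Li and Anantharam, 2019). For a distribution $p$ on a finite set, the minimizer of $E_b/p(b)$ has law $p$. The minimizers for two distributions $p,p'$ differ with probability at most $\sum_b|p(b)-p'(b)|$.

In particular, each round keeps a group with probability proportional to its size. Thus $\mathbf z_A$ is uniform given the lengths, priorities and tests. The same is true of $\mathbf z_B$.

*Step 1: the selections rarely diverge early.* Let $g^*$ be the first round in which $A$ and $B$ keep different strings, or $J+1$ if there is none. Condition on the lengths, priorities and tests. Let $p,p'$ be the laws of the answer strings for $A,B$ under a uniform probe sequence.

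Let $b$ be a string of round $g-1$, which is empty if $g=0$. Both runs keep $b$ with probability at most $\min(p(b),p'(b))$. Suppose this is positive, and let $b'$ range over the extensions of $b$ in round $g$. The probability of keeping $b$ and then diverging is at most

$$p(b)\sum_{b'}\left|\frac{p(b')}{p(b)}-\frac{p'(b')}{p'(b)}\right|\le\sum_{b'}|p(b')-p'(b')|+|p(b)-p'(b)|\le2\sum_{b'}|p(b')-p'(b')|.$$

Summing over $b$ gives at most four times the total variation distance between the round-$g$ laws. That distance is at most the probability that $T(A,\mathbf z)$ and $T(B,\mathbf z)$ disagree on one of the first $4^g$ tests, for a common uniform $\mathbf z$. Removing the conditioning,

$$\Pr[g^*=g]\le\min(1,4^{g+1}w)\qquad(0\le g\le J).\tag{7}$$

*Step 2: agreement implies closeness.* Let $\hat d_g(T,T')$ be the fraction of the first $4^g$ tests on which $T$ and $T'$ disagree. Consider three events.

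**(a)** Both $\mathbf z_A$ and $\mathbf z_B$ are good. By Lemma 3, this fails with probability at most $2e^{-\Lambda}$.

**(b)** For all $g$, $\hat d_g(T(A),T_g(A,\mathbf z_A))\le6\eta_g$, and likewise for $B$. The tests remain independent and uniform given the lengths, the priorities and $\mathbf z_A$. For good $\mathbf z_A$, the number of disagreements is therefore binomial with mean at most $4^g\eta_g$. The same holds separately for $B$. So (a) holds and (b) fails with probability at most $2\sum_g2^{-12r\Lambda2^g}\le e^{-\Lambda}$.

**(c)** For all $g$, every depth-$g$ template $T$ of $A$ and $T'$ of $B$ with $\|T-T'\|\ge40\Lambda2^{-g}$ satisfy $\hat d_g(T,T')\ge\|T-T'\|/2$. There are at most $e^{4\Lambda2^g}$ such pairs, and each fails with probability at most $e^{-5\Lambda2^g}$. The total over $g$ is at most $2e^{-\Lambda}$.

Suppose all three events hold and both runs keep the same string in round $g$. By (b), the templates $T_g(A,\mathbf z_A)$ and $T_g(B,\mathbf z_B)$ are within $12\eta_g$ in $\hat d_g$. Since $24\eta_g\ge40\Lambda2^{-g}$, (c) shows that their true distance is at most $24\eta_g$. By (a),

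$$\|T(A)-T(B)\|\le26\eta_g.$$

*Step 3: summing over scales.* On these events, $\|T(A)-T(B)\|\le26\eta_{g^*-1}$. This includes $g^*=0$, because $\eta_{-1}>1$. With (7), we get

$$\mathbb E\,\|T(A)-T(B)\|\le5e^{-\Lambda}+26\eta_J+104\,r\Lambda\sum_{g\ge0}2^{-g}\min(1,4^{g+1}w).$$

Split the last sum where $4^{g+1}w=1$. Each part is a geometric series of total $O(\sqrt w)=O(\Lambda\sqrt\delta)$. ∎

### C.4 Proof of Theorem 5

*Part 2.* Take the least $J$ with $\eta_J\le\epsilon$, and let $\sigma_A$ be any $\mathbf z_A$-ordering. Since $\mathbf z_A$ is uniform, Lemma 3 gives

$$\mathbb E\,\|A^{\sigma_A}-T(A)\|\le\epsilon+e^{-\Lambda}\le2\epsilon.$$

The same holds for $B$, and Lemma 4 gives the stated bound.

We have $2^J=O(\Lambda/\epsilon)$, so there are $\exp(O(\Lambda^2/\epsilon))$ probe sequences. Each template takes polynomial time. Its entry at given positions is the average of $A$ over node tuples from the corresponding cells that have the same pattern of equalities as those positions.

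*Part 1.* Take $\epsilon=(Dn^r)^{-1/2}$. Let $\mathrm{can}(A)$ be the relabeling of $A$ nearest to $T(A)$, choosing the lexicographically first array in case of a tie. This is invariant, and is at least as close to $T(A)$ as $A^{\sigma_A}$ is. The bound of part 2 therefore applies.

If $\delta(A,B)=0$, the outputs coincide. Otherwise $\sqrt{\delta(A,B)}\ge\epsilon$, which absorbs the additive term. For graphs, $\epsilon=1/n$, and enumerating all $n!$ relabelings fits within the stated time. ∎

### C.5 Proof of Theorem 6

**The code** By Gallager (1963), there is $\beta>0$ such that the following holds for every large $M$ divisible by 6. Some $H\in\mathbb F_2^{(M/2)\times M}$ has three ones per column and six per row, and every nonzero vector in $\ker H$ has weight at least $\beta M$.

Let $\mathcal C$ be the row space of $H$. Call $y,y'\in\mathbb F_2^M$ *far* if $y+y'$ has Hamming distance at least $M/10$ from $\mathcal C$. We have $|\mathcal C|\le2^{M/2}$, and a ball of radius $M/10$ has at most $2^{0.47M}$ points. So independent uniform $y,y'$ are far with probability at least $1/2$.

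**The graphs** Each row $i$ of $H$ has a *class* of two nodes $(i,a)$, with $a\in\mathbb F_2$. Each column $e$ has a class of four nodes $(e,a,b)$. If column $e$ has its ones in rows $i_1,i_2,i_3$, join

$$(e,a,b)\quad\text{to}\quad(i_1,a),\ (i_2,b),\ (i_3,a+b+y_e).$$

We say that the class of $e$ is *linked* to those three classes. There are $3M$ linked pairs.

We also fix a graph $F$ on the classes, independent of $y$ and using only unlinked pairs. Join two classes completely whenever they are adjacent in $F$. This defines $G_y$, on $5M$ nodes. Let $G_y^+$ be $G_y$ with $5M$ isolated nodes added, each forming a *dummy* class.

For $\xi\in\mathbb F_2^{M/2}$, the map

$$(i,a)\mapsto(i,a+\xi_i),\qquad(e,a,b)\mapsto(e,a+\xi_{i_1},b+\xi_{i_2})$$

is an isomorphism from $G_y$ to $G_{y+H^\top\xi}$. Flipping one bit of $y$ changes eight node pairs.

**Lemma 10.** *For large $M$, we can choose $F$ so that $\mathrm{GED}(G_y^+,G_{y'}^+)\ge M/20$ for all far $y,y'$.*

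**Proof:** Put $m=\lfloor M/1800\rfloor$. Include each unlinked pair of non-dummy classes in $F$ independently with probability $K/M$, for a large constant $K$. With probability tending to one, $F$ has $O(M)$ edges and the following two properties.

**(i)** Any $m$ non-dummy classes span at least $2M$ edges of $F$. For large $K$, the mean is at least $(\binom m2-3M)K/M\ge16M$. Each of the at most $2^{3M/2}$ sets thus fails with probability at most $e^{-2M}$.

**(ii)** For any $2m$ distinct classes $P_1,\dots,P_m,Q_1,\dots,Q_m$, fewer than $M$ pairs $a<b$ have $P_aP_b\in F$ while $Q_aQ_b$ is linked or in $F$. These events are independent across pairs, and their probabilities sum to at most $\mu=K^2+3K$. Each of the at most $(7M)^{2m}$ choices of classes thus fails with probability at most $(e\mu/M)^M$.

Fix such an $F$, and a bijection $\pi$ from $G_y^+$ to $G_{y'}^+$. A non-dummy node is *displaced* if $\pi$ sends it outside its class.

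*Case 1: at least $M/120$ nodes are displaced.* Each gives a pair consisting of its own class and the class of its image. A class occurs in at most eight such pairs, so each pair meets at most 14 others. Greedily choose $m$ disjoint pairs $(P_a,Q_a)$, coming from nodes $v_a$.

By (i) and (ii), at least $M$ pairs $a<b$ have $P_aP_b\in F$ and no edges between $Q_a$ and $Q_b$. For each of these, $\pi$ maps the edge $v_av_b$ to a non-edge.

*Case 2: fewer than $M/120$ nodes are displaced.* A class without displaced nodes is mapped onto itself. On such a row class, $\pi$ adds a bit $\xi_i$. Set $\xi_i=0$ for the other rows.

Call a column *spoiled* if its class, or a class linked to it, contains a displaced node. Fewer than $M/20$ columns are spoiled. Since $y,y'$ are far, at least $M/20$ unspoiled columns $e$ satisfy $y'_e\ne y_e+(H^\top\xi)_e$.

For such a column, $\pi$ sends the three row neighbors of $(e,0,0)$ to nodes whose bits sum to $y_e+(H^\top\xi)_e$. In the same three classes, the neighbors of $\pi(e,0,0)$ have bits summing to $y'_e$. Each such column therefore contributes a different mismatch. ∎

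Let $G^{(s)}$ be the blow-up of $G$, in which each node is replaced by $s$ nonadjacent copies. The next inequality is due to Pikhurko (2010). We include a short proof.

**Lemma 11.** *For graphs on the same number of nodes, $\mathrm{GED}(G^{(s)},G'^{(s)})\ge s^2\,\mathrm{GED}(G,G')/3$.*

**Proof:** Let $A,B$ be the adjacency matrices. A bijection between the blow-ups defines an $s$-regular bipartite multigraph on the original nodes. By König's theorem, it splits into bijections $\pi_1,\dots,\pi_s$. The number of mismatched ordered pairs is then $\sum_{a,b}\Phi_{ab}$, where

$$\Phi_{ab}=\sum_{u,v}|A(u,v)-B(\pi_au,\pi_bv)|.$$

The sum $\sum_{u,v}|B(\pi_bu,\pi_cv)-B(\pi_au,\pi_cv)|$ does not depend on $c$, and is at most $\Phi_{bc}+\Phi_{ac}$. The triangle inequality now gives $\Phi_{aa}\le\Phi_{ba}+\Phi_{bc}+\Phi_{ac}$. Averaging over $a,b,c$ yields $\min_a\Phi_{aa}\le3s^{-2}\sum_{a,b}\Phi_{ab}$. ∎

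**Completing the proof** For a large constant $C_0$, and $n\ge C_0$, put

$$s=\min(\lceil\sqrt k\rceil,\lfloor n/C_0\rfloor),\qquad M=6\lfloor n/(30s)\rfloor.$$

Then $M$ is large enough for the statements above. Also, $5Ms\le n\le10Ms$ and $\sqrt k/(2C_0)\le s\le2\sqrt k$.

Let $\widehat G_y$ be $G_y^{(s)}$ padded with isolated nodes to $n$ nodes. Its average degree is $O(s)$. Padding it further gives $(G_y^+)^{(s)}$, and padding cannot increase GED. By Lemmas 10 and 11, far pairs satisfy $\mathrm{GED}(\widehat G_y,\widehat G_{y'})\ge s^2M/60$.

Fix a seed, and let $f(y)$ be one entry of $\mathrm{can}(\widehat G_y)$. This function is invariant under translation by $\mathcal C$, so its Fourier coefficients are supported on $\mathcal C^\perp=\ker H$. Let $y,y'$ and $e\in[M]$ be independent and uniform, and let $y^e$ be $y$ with bit $e$ flipped. Writing $\mathrm{wt}$ for Hamming weight, Parseval's identity gives

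$$\mathbb E\,(f(y)-f(y^e))^2=\sum_u\frac{4\,\mathrm{wt}(u)}M\hat f(u)^2\ge4\beta\operatorname{Var}f=2\beta\,\mathbb E\,(f(y)-f(y'))^2.$$

Sum over all node pairs. Canonical matrices differ by at least the edit distance, so

$$\mathbb E\,\mathrm{Ham}\big(\mathrm{can}(\widehat G_y),\mathrm{can}(\widehat G_{y^e})\big)\ge2\beta\cdot\frac12\cdot\frac{s^2M}{60}\ge\frac{\beta ns}{600}.$$

This holds for every seed. Hence some fixed $y,e$ satisfy the same bound in expectation over the seed.

Those two graphs differ in $8s^2\le32k$ node pairs. Connect them by 32 steps of at most $k$ edits each. By the triangle inequality, one step has expected cost at least $\beta ns/19200=\Omega(n\sqrt k)$. ∎

### C.6 Proofs of the results in Section 4

**Proof of Proposition 7** For any $\mathbf z$-ordering $\sigma$ of $A$ and $\mathbf z'$-ordering $\tau$ of $B$,

$$\delta(A,B)\le\|A^\sigma-T(A,\mathbf z)\|+\|T(A,\mathbf z)-T(B,\mathbf z')\|+\|T(B,\mathbf z')-B^\tau\|.$$

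Average over an optimal matching. By Lemma 3, each outer term averages to at most $\epsilon+e^{-\Lambda}\le2\epsilon$. This proves the lower bound. For the upper bound, relabel $B$ optimally, match equal probe sequences, and apply Lemma 2. ∎

**Proof of Theorem 9** Let $G_*$ be a nearest corpus graph. An optimal alignment gives a bijection $\mathbf z\leftrightarrow\mathbf z'$ between the probe sequences of $G_q$ and $G_*$. Let $\tau,\sigma$ be corresponding orderings, with any tie-breaks. If one of the two sequences is uniform, so is the other.

By Lemmas 2 and 3, the matrices $A_q^\tau$ and $A_*^\sigma$ differ in $O(\mathrm{OPT}\log^2n+\epsilon n^2)$ entries in expectation. By Markov's inequality, the same bound holds with probability $0.9$, with a larger constant. Moreover, the Hamming distance between any two relabeled graphs is exactly the cost of the alignment they define.

*Part 1.* Use Algorithms 1 and 2 with the structure of Kushilevitz et al. (2000). For $N'$ points in $\{0,1\}^d$, it takes $\mathrm{poly}(N',d)$ space and indexing time. It returns a 2-approximate nearest neighbor with probability $0.9$, in time $\mathrm{poly}(d,\log N')$.

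Here $d\le n^2$, $N'\le NS$ and $\log S=O(n\log^2n)$. The matrix $A_*^\sigma$ is stored, because every probe sequence was used. Computing the single query ordering takes polynomial time.

*Part 2.* Exchange the roles. Store one ordering of each corpus graph, from a uniform probe sequence, together with the table of priorities. At query time, search with one ordering for every probe sequence, and return the best alignment found.

For these searches, use the structure of Har-Peled et al. (2012). Up to factors $\mathrm{poly}(d,\log N)$, it takes space and indexing time $N^{1+\rho}$, and returns an $O(1/\rho)$-approximate Hamming nearest neighbor with probability $0.9$ in time $N^\rho$. Only the search corresponding to the stored sequence of $G_*$ needs to succeed.

In both parts, the total failure probability is at most $0.2$. ∎
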